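\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Nested Truncations for Locally Toeplitz Sequences\\ and the Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Locally Toeplitz (GLT) sequences describe discretizations of differential equations with variable coefficients. They are built from the products $D_n(a)T_n(f)$ of a diagonal sampling matrix and a Toeplitz matrix. Kiran Kumar and Sarathkumar realized these products, up to zero-distributed sequences, as truncations of weighted multiplication operators $M_{af}$ on a Hilbert space indexed by the rationals. Their subspaces are not nested, and the error need not tend to zero in the spectral norm. We ask how accurate a finite section method with nested subspaces can be. We construct one increasing sequence of subspaces of dimensions $1,2,3,\ldots$ with dense union, and an orthonormal basis in each, in which the truncation of $M_{af}$ differs from $D_n(a)T_n(f)$ by $O((\log n/n)^{2/3})$ in the spectral norm whenever $a\in C^2$ and $\sum k^2|\hat f_k|<\infty$. The exponent is optimal: no two operators on any Hilbert space have nested truncations which, in common bases, approximate $D_n(e^{2\pi ix})$ and $T_n(e^{i\theta})$ within $o(n^{-2/3})$. As an application, we treat the finite difference matrices of a diffusion problem.
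\end{abstract}

\section{Introduction}
Discretizing a linear differential equation on finer and finer grids produces a sequence of matrices $\{A_n\}_n$. When the coefficients are constant, $A_n$ is typically a Toeplitz matrix $T_n(f)$. The whole sequence is then obtained by compressing one operator to an increasing family of subspaces, and much of Toeplitz theory rests on this fact. When a coefficient $a(x)$ varies, one meets instead the matrices $D_n(a)T_n(f)$, where $D_n(a)$ is diagonal with entries $a(j/n)$. Now the entries change with $n$, and no single operator is visible.

The spectral distribution of such sequences was studied by Kac, Murdock and Szeg\H{o} \cite{KMS}. It is the subject of the Locally Toeplitz (LT) theory of Tilli \cite{Tilli} and of the GLT theory of Serra-Capizzano \cite{Serra03,GS}. Finite sections of multiplication operators were examined with these tools in \cite{Serra07}. Kiran Kumar and Sarathkumar \cite{KS} proposed operators lying behind GLT sequences. They attach a copy of $L^2[-\pi,\pi]$ to each rational $l\in(0,1]$, and let $M_{af}$ act on that copy as multiplication by $a(l)f$. Their $n$th truncation consists of $\lfloor\sqrt n\rfloor$ Toeplitz blocks. For smooth $a$ and a trigonometric polynomial $f$, it differs from $D_n(a)T_n(f)$ by a matrix of rank $O(n^{1/2})$ plus a matrix of norm $O(n^{-1/2})$ \cite[Section 3.1]{Bar}. The finite rank term cannot be dropped. Moreover, the projections used in \cite{KS} neither increase nor converge strongly.

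This suggests a question which, as far as we know, has not been considered. \emph{Can the operators $M_{af}$ be truncated along one increasing sequence of subspaces so as to reproduce the matrices $D_n(a)T_n(f)$ in the spectral norm, and if so, at what rate?} We show that they can. There are isometries $J_n$, defined on $\C^n$ and independent of $a$ and $f$, whose ranges increase to a dense subspace and for which
\[
\|J_n^*M_{af}J_n-D_n(a)T_n(f)\|=O\big((\log n/n)^{2/3}\big)
\]
whenever $a\in C^2[0,1]$ and $\sum_k k^2|\hat f_k|<\infty$ (Theorem \ref{upper}). There is no finite rank correction, and the error tends to zero even in the unnormalized Frobenius norm. We also show that no choice of Hilbert space, operators and nested subspaces achieves $o(n^{-2/3})$ for both of the symbols $e^{2\pi ix}$ and $e^{i\theta}$ (Theorem \ref{lower}). Thus the optimal exponent is $2/3$. We do not know whether the logarithm is needed.

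The construction borrows three classical ideas. Neighbouring blocks are joined by a slow rotation, which is Berg's gradual exchange technique \cite{Berg}; see \cite[Section 4]{Her} for a recent account. Blocks are refined in the order given by the van der Corput sequence \cite{KN}. The bases come from the rank one unitary perturbations of Clark \cite{Clark}. A related comparison, between unitary pairs satisfying $vu=e^{i\theta}uv$ for different values of $\theta$, was made by Haagerup and R{\o}rdam \cite{HR} using perturbations and by Gerhold and Shalit \cite{GeSh} using compressions. In those works the dimension of the larger space is unrestricted. Here it must grow by exactly one at each step, and this is the source of the lower bound.

Section 2 fixes the notation and recalls the results we use. In Section 3 we examine three kinds of subspaces, each of which repairs a defect of the previous one. The two main theorems are proved in Section 4. Section 5 applies them to a finite difference scheme.

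\section{Preliminaries}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_p$ for the Schatten $p$-norm. For vectors $u,v$, the operator $uv^*$ is $\psi\mapsto\ip{\psi}{v}u$. The letter $C$ denotes absolute constants which may change from line to line. In the proofs, the constants implied by $O(\cdot)$ and $\asymp$ are also absolute.

Let $\delta_1,\ldots,\delta_n$ be the standard basis of $\C^n$. Put $D_n(a)=\operatorname{diag}_{j=1,\ldots,n}a(j/n)$ and $T_n(f)=[\hat f_{j-k}]_{j,k=1}^n$, where $\hat f_k$ are the Fourier coefficients of $f$. Three special cases are
\[
X_n=D_n(x),\qquad W_n=D_n(e^{2\pi ix}),\qquad S_n=T_n(e^{i\theta}).
\]
Thus $S_n\delta_j=\delta_{j+1}$ for $j<n$, and $S_n\delta_n=0$.

We recall the objects of \cite{KS}. Let $I=(0,1]\cap\mathbb{Q}$ and $I_m=\{j/m:1\le j\le m\}$. The space $\mathcal L^2=\bigoplus_{l\in I}L^2[-\pi,\pi]$, with normalized Lebesgue measure in each summand, has the orthonormal basis $\{e_{l,k}:l\in I,\ k\in\Z\}$, where $e_{l,k}$ is the function $e^{ik\theta}$ in the $l$th summand. We call this summand the \emph{line} $l$. The vectors $e_{l,k}$ with $k\ge0$ span the closed subspace $\mathcal H^2$. Define
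\[
Xe_{l,k}=l\,e_{l,k},\qquad Se_{l,k}=e_{l,k+1}.
\]
For a Riemann integrable $a$ and $f\in L^\infty[-\pi,\pi]$, the \emph{weighted multiplication operator} is $M_{af}=a(X)f(S)$. The \emph{LT operator} $T_{af}$ is its compression to $\mathcal H^2$.

\begin{definition}
A \emph{truncation scheme} in a Hilbert space $H$ is a sequence of isometries $J_n:\C^n\to H$, $n\ge1$. The $n$th \emph{truncation} of a bounded operator $A$ is the matrix $J_n^*AJ_n$. The scheme is \emph{nested} if $\ran J_n\subset\ran J_{n+1}$ for all $n$. A nested scheme is \emph{complete} if $\bigcup_n\ran J_n$ is dense in $H$.
\end{definition}

A complete nested scheme is the finite section method for one orthonormal basis of $H$, followed by a unitary change of basis in each section. The change of basis is unavoidable. Without it, each truncation would be the leading block of all later ones, and $D_n(a)$, with $a$ continuous, could be approximated in norm only if $a$ were constant.

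We need the following facts about GLT sequences.

\begin{lemma}[\cite{GS}]\label{glt}
If $a$ is Riemann integrable and $f\in L^1$, then $\{D_n(a)T_n(f)\}_n\sim_{GLT}a\otimes f$. If $\{B_{n,m}\}_n\sim_{GLT}\kappa_m$, $\kappa_m\to\kappa$ in measure, and $\lim_m\limsup_n\frac1n\|A_n-B_{n,m}\|_2^2=0$, then $\{A_n\}_n\sim_{GLT}\kappa$.
\end{lemma}

Singular values are listed in \emph{increasing} order, $s_1(A)\le s_2(A)\le\cdots$. The next inequalities are due to Weyl and Mirsky.

\begin{lemma}[\cite{Mirsky}]\label{mirsky}
For matrices $A,B$ of the same shape,
\[
\max_j|s_j(A)-s_j(B)|\le\|A-B\|,\qquad \sum_j|s_j(A)-s_j(B)|\le\|A-B\|_1 .
\]
\end{lemma}

We also use the discrete Wirtinger inequalities.

\begin{lemma}[\cite{FTT}]\label{wirt}
Let $t\ge2$ and $z_s\in\C$.
\begin{enumerate}
\item If $z_0=z_t=0$, then $\sum_{s=0}^{t-1}|z_{s+1}-z_s|^2\ge4\sin^2\frac{\pi}{2t}\sum_{s=0}^{t-1}|z_s|^2$.
\item If $\sum_{s=0}^{t-1}z_s=0$, then $\sum_{s=0}^{t-2}|z_{s+1}-z_s|^2\ge4\sin^2\frac{\pi}{2t}\sum_{s=0}^{t-1}|z_s|^2$.
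\end{enumerate}
\end{lemma}

The last lemma rests on a standard observation about almost unitary compressions; compare \cite[Lemma 4.3]{GeSh}.

\begin{lemma}\label{powers}
Let $P$ be an orthogonal projection on $\mathcal L^2$ and let $\Sigma$ be a unitary operator on $\ran P$. If $\|PSP-\Sigma\|\le\epsilon$ on $\ran P$, then $\|PS^kP-\Sigma^k\|\le k^2\epsilon$ on $\ran P$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Since $S$ and $\Sigma$ are unitary, $\|(1-P)S^{\pm1}P\|^2\le2\epsilon$. By induction, $\|(1-P)S^kP\|\le k\sqrt{2\epsilon}$. Now
\[
PS^{k+1}P=(PSP)(PS^kP)+PS(1-P)S^kP
\]
shows that the error increases by at most $(2k+1)\epsilon$ from $k$ to $k+1$.
\end{proof}

\section{Truncations to some subspaces of $\mathcal L^2$}

\subsection{Subspaces of $\mathcal H^2$}
Let $m=\lfloor\sqrt n\rfloor$. In \cite{KS}, the operator $T_{af}$, or equivalently $M_{af}$, is compressed to the span of $\{e_{l,k}:l\in I_m,\ 0\le k<\lfloor n/m\rfloor\}$. After padding with zeros this gives
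\[
LT_n^m(a,f)=[D_m(a)\otimes T_{\lfloor n/m\rfloor}(f)]\oplus O_{n\bmod m}.
\]
The next theorem explains why we change the subspaces and work in $\mathcal L^2$.

\begin{theorem}\label{hardy}
Let $T$ be the LT operator with $a=1$ and $f=e^{i\theta}$.
\begin{enumerate}
\item For $n\ge4$ and every unitary matrix $U$, $\|U^*LT_n^m(1,e^{i\theta})U-S_n\|\ge1$.
\item For every complete nested scheme in $\mathcal H^2$, $\liminf_n\|J_n^*TJ_n-S_n\|\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The kernel of $U^*LT_n^m(1,e^{i\theta})U$ has dimension at least $m\ge2$. It therefore contains a unit vector $v\perp\delta_n$, and $\|S_nv\|=1$. This proves the first claim.

For the second, choose a unit vector $h_n\in\spn\{e_{1,0},e_{1/2,0}\}$ with $J_n^*h_n\perp\delta_1$. We have $T^*h_n=0$ and, by completeness, $\|J_nJ_n^*h_n-h_n\|\to0$. Hence $\|(J_n^*T^*J_n)J_n^*h_n\|\to0$, while $\|S_n^*J_n^*h_n\|=\|J_n^*h_n\|\to1$.
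\end{proof}

\noindent\textbf{Advantages:}
\begin{itemize}
\item The block truncations are explicit, and they form GLT sequences.
\end{itemize}
\textbf{Disadvantages:}
\begin{itemize}
\item They are not accurate in the spectral norm.
\item They are not nested: $e_{1/2,0}$ belongs to the $n$th subspace only when $m$ is even.
\end{itemize}

\subsection{Chains}
We remove the cuts between the blocks by passing gradually from one line to the next.

\begin{definition}
Let $l<l'$ be in $I$ and let $t\ge2$ be an integer. The \emph{bridge of width $t$} from $l$ to $l'$ is the list of $3t$ unit vectors
\[
\cos\alpha_s\,e_{l,s}+\sin\alpha_s\,e_{l',s-3t}\quad(0\le s<3t),\qquad
\alpha_s=\begin{cases}0,&s\le t,\\ \pi(s-t)/(2t),&t\le s\le2t,\\ \pi/2,&s\ge2t.\end{cases}
\]
A \emph{chain} with \emph{nodes} $l_1<\cdots<l_q$ is a sequence $(v_j)_{j\in\Z}$ which lists first $\ldots,e_{l_1,-2},e_{l_1,-1}$, then a bridge from $l_i$ to $l_{i+1}$ for $i=1,\ldots,q-1$, and then $e_{l_q,0},e_{l_q,1},\ldots$. The widths may differ.

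A \emph{segment} is a finite list of consecutive vectors of a chain, which we number $v_1,\ldots,v_n$. It is \emph{$\eta$-regular} if each $v_j$ is supported on lines $l$ with $|l-j/n|\le\eta$.
\end{definition}

A bridge from $l$ to $l'$ uses only the $e_{l,k}$ with $k\ge0$ and the $e_{l',k}$ with $k<0$. So the vectors of a chain have disjoint supports in the basis $\{e_{l,k}\}$. In particular they are orthonormal.

\begin{lemma}\label{chain}
Let $(v_j)$ be a chain all of whose widths are at least $t$. Let $P$ be the projection onto its closed span, and define $\Sigma v_j=v_{j+1}$. Then $\|PSP-\Sigma\|\le Ct^{-2}$ on $\ran P$. If the segment $v_1,\ldots,v_n$ is $\eta$-regular and $J\delta_j=v_j$, then
\[
\|XJ-JX_n\|\le\eta,\qquad\|J^*S^kJ-S_n^k\|\le Ck^2t^{-2}\quad(k\ge1).
\]
\end{lemma}
\begin{proof}
The only vector of the chain whose support meets that of $Sv_j$ is $v_{j+1}$. Hence $PSv_j=\cos(\alpha_{s+1}-\alpha_s)v_{j+1}$ if $v_j$ has position $s$ in a bridge, and $PSv_j=v_{j+1}$ otherwise. This gives the first bound, and the last one follows from Lemma \ref{powers}. The vectors $(X-j/n)v_j$ have disjoint supports and norms at most $\eta$, which gives the remaining bound.
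\end{proof}

\begin{definition}
Suppose that a segment contains a bridge of width $t$ from $l$ to $l'$. A \emph{refinement} replaces this bridge, in the segment and in its chain, by $b\le9$ consecutive bridges of width $2t$ leading from $l$ to $l'$.
\end{definition}

The first new bridge contains $e_{l,0},\ldots,e_{l,2t}$ and the last one contains $e_{l',-2t},\ldots,e_{l',-1}$. Hence the span of the refined segment contains the span of the original one. The dimension increases by
\begin{equation}\label{L}
L=(6b-3)t,\qquad 3t\le L\le51t .
\end{equation}

\noindent\textbf{Advantages:}
\begin{itemize}
\item Regular segments with wide bridges are accurate in the spectral norm, and refinements give nested subspaces.
\end{itemize}
\textbf{Disadvantages:}
\begin{itemize}
\item A refinement skips $L-1$ dimensions, so most sizes $n$ are not reached.
\end{itemize}

\subsection{Subspaces between two segments}
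We now fill in the missing dimensions. On the intermediate subspaces the compression of $S$ will resemble a shift only outside a small subspace. We first show that such an operator can be brought close to $S_n$ by a change of basis which hardly disturbs $X_n$.

\begin{definition}
Let $y_1,\ldots,y_n$ be an orthonormal basis of a space $\mathcal W$. Let $p,d\ge1$ satisfy $p+d<n$, and put $\mathcal B=\spn\{y_{p+1},\ldots,y_{p+d}\}$. An operator $A$ on $\mathcal W$ is a \emph{shift with box} $\mathcal B$ if $Ay_n=0$, $Ay_j=y_{j+1}$ for all other $y_j\notin\mathcal B$, and $A$ maps $\mathcal B$ isometrically onto $\spn\{y_{p+2},\ldots,y_{p+d+1}\}$. A \emph{wave} is a vector $\psi\in\mathcal W$ such that $(A-\zeta)\psi\in\C y_1$ for some $\zeta$ with $|\zeta|=1$.
\end{definition}

For such an operator, $A^*A=1-y_ny_n^*$ and $AA^*=1-y_1y_1^*$. A wave therefore satisfies $A\psi=\zeta(\psi-\ip{\psi}{y_1}y_1)$. Taking norms gives $|\ip{\psi}{y_n}|=|\ip{\psi}{y_1}|$. Also $\ip{\psi}{y_j}=\zeta\ip{\psi}{y_{j+1}}$ if $j<n$ and $y_j\notin\mathcal B$. Consequently,
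\begin{equation}\label{lead}
|\ip{\psi}{y_j}|=|\ip{\psi}{y_1}|\qquad\text{for }j\le p+1\text{ and for }j>p+d .
\end{equation}

\begin{lemma}\label{straight}
Let $A$ be a shift with box $\mathcal B$, and let $\Lambda y_j=jy_j$. Suppose that $d\le K\le n/4$ and that every wave satisfies
\begin{equation}\label{dwell}
\|P_{\mathcal B}\psi\|^2\le K|\ip{\psi}{y_1}|^2,
\end{equation}
where $P_{\mathcal B}$ is the projection onto $\mathcal B$. Then there is a unitary $U:\C^n\to\mathcal W$ with
\[
\|U^*AU-S_n\|\le CK/n,\qquad\|U^*\Lambda U-nX_n\|\le CK\log n .
\]
\end{lemma}
\begin{proof}
An eigenvector of $A$ with a unimodular eigenvalue would be a wave orthogonal to $y_1$, and would vanish by \eqref{lead} and \eqref{dwell}. So we may define $\psi_\theta=(1-e^{-i\theta}A)^{-1}y_1$ for real $\theta$. This is a wave, and
\begin{equation}\label{psi}
A\psi_\theta=e^{i\theta}(\psi_\theta-y_1),\qquad\ip{\psi_\theta}{y_1}=1,\qquad n-K\le\|\psi_\theta\|^2\le n+K .
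\end{equation}
Write $\ip{\psi_\theta}{y_n}=e^{i(\theta-\Phi(\theta))}$, with $\Phi$ real and smooth and $|\Phi(0)|\le\pi$. Computing $\ip{A\psi_\theta}{A\psi_\phi}$ both from \eqref{psi} and from $A^*A=1-y_ny_n^*$, we obtain
\[
(1-e^{-i(\theta-\phi)})\ip{\psi_\theta}{\psi_\phi}=1-e^{-i(\Phi(\theta)-\Phi(\phi))}.
\]
Dividing by $\theta-\phi$ and letting $\phi\to\theta$ gives $\Phi'(\theta)=\|\psi_\theta\|^2\in[n-K,n+K]$.

As in \cite{Clark}, consider the unitary operator $\Gamma=A+y_1y_n^*$. An eigenvector of $\Gamma$ for $e^{i\theta}$ must be a multiple of $\psi_\theta$, and $\psi_\theta$ is one exactly when $\Phi(\theta)\in2\pi\Z$. Thus the eigenvalues are simple, and the numbers $\theta_j=\Phi^{-1}(2\pi j)$, $j\in\Z$, satisfy $\theta_{j+n}=\theta_j+2\pi$. The bounds on $\Phi'$ give $|\theta_0|\le C/n$ and
\begin{equation}\label{spacing}
\theta_j-\theta_k=\frac{2\pi(j-k)}{n}\big(1+O(K/n)\big),
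\end{equation}
where the last factor lies in $[4/5,4/3]$.

The vectors $\varphi_j=n^{-1/2}\sum_{s=1}^ne^{-2\pi ij(s-1)/n}\delta_s$ are eigenvectors of $\Gamma_n=S_n+\delta_1\delta_n^*$, with eigenvalues $e^{2\pi ij/n}$. Define $U\varphi_j=\psi_{\theta_j}/\|\psi_{\theta_j}\|$. By \eqref{spacing}, $\|U^*\Gamma U-\Gamma_n\|\le CK/n$. By \eqref{psi},
\[
\ip{U^*y_1}{\varphi_j}=\|\psi_{\theta_j}\|^{-1}=\big(1+O(K/n)\big)\ip{\delta_1}{\varphi_j},
\]
so $\|U^*y_1-\delta_1\|\le CK/n$. Since $A=(1-y_1y_1^*)\Gamma$ and $S_n=(1-\delta_1\delta_1^*)\Gamma_n$, the first estimate follows.

For the second, let $\Lambda'$ equal $\Lambda$ on $\mathcal B^\perp$ and the scalar $p+1$ on $\mathcal B$. Then $\|\Lambda-\Lambda'\|\le K$. Put $z=A^*y_{p+d+1}\in\mathcal B$. Testing on $\mathcal B$ and on each $y_j\notin\mathcal B$ shows that
\begin{equation}\label{comm}
A^*\Lambda'A=\Lambda'+1-P_{\mathcal B}+d\,zz^*-(n+1)y_ny_n^*.
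\end{equation}
Let $0<|j-k|\le n/2$, $\mu=e^{i(\theta_j-\theta_k)}$ and $\nu=\ip{\Lambda'\psi_{\theta_j}}{\psi_{\theta_k}}$. We have $\psi_{\theta_j}\perp\psi_{\theta_k}$ and $\ip{\psi_{\theta_j}}{y_n}=e^{i\theta_j}$. Moreover $|\ip{\psi_\theta}{z}|=1$ by \eqref{lead} and \eqref{psi}. Hence \eqref{comm}, \eqref{psi} and \eqref{dwell} give
\[
\mu(\nu-1)=\nu-(n+1)\mu+O(K),\qquad\text{that is,}\qquad\nu=\frac{n+O(K)}{\bar\mu-1}.
\]
After normalizing and using \eqref{spacing}, we get
\[
\ip{U^*\Lambda'U\varphi_j}{\varphi_k}=\frac{1}{e^{-2\pi i(j-k)/n}-1}+O\Big(\frac{K}{|j-k|}\Big).
\]
The first term on the right is $\ip{nX_n\varphi_j}{\varphi_k}$. On the diagonal, \eqref{lead} and \eqref{dwell} give $\ip{\Lambda'\psi_\theta}{\psi_\theta}=n(n+1)/2+O(nK)$, whence
\[
\ip{U^*\Lambda'U\varphi_j}{\varphi_j}=\frac{n+1}{2}+O(K)=\ip{nX_n\varphi_j}{\varphi_j}+O(K).
\]
Since the indices are taken modulo $n$, all entries are covered. In the basis $\{\varphi_j\}$, the Hermitian matrix $U^*\Lambda'U-nX_n$ therefore has absolute row sums $O(K\log n)$, and this bounds its norm.
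\end{proof}

The next theorem is the main step of the construction.

\begin{theorem}\label{fill}
There is an absolute constant $C_0$ with the following property. Let $t\ge C_0$ and $n_0\ge C_0t$. Let $v_1,\ldots,v_{n_0}$ be an $\eta$-regular segment of a chain whose widths are at least $t$, and refine a bridge of width $t$ in this segment. Then there are subspaces $\mathcal W_0\subset\mathcal W_1\subset\cdots\subset\mathcal W_L$, where $\mathcal W_0$ and $\mathcal W_L$ are the spans of the original and the refined segment, such that each $\mathcal W_r$ is the range of an isometry $J:\C^n\to\mathcal L^2$, $n=n_0+r$, with
\[
\|XJ-JX_n\|\le C\Big(\eta+\frac{t\log n}{n}\Big),\qquad
\|J^*S^kJ-S_n^k\|\le Ck^2\Big(\frac1{t^2}+\frac tn\Big)\quad(k\ge1).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the subspaces.} Let the bridge lead from $l$ to $l'$, and let $v_{p+1}=e_{l,t}$ be its vector with position $t$. Number the refined chain $(v_j')$ so that it agrees with $(v_j)$ to the left of the bridge. Put $u_s=v_{p+1+s}$, $u_s'=v'_{p+1+s}$ and $\tau=\pi/(2t)$. Then $u_s=u_s'$ for $s\le0$, $u_s=u'_{s+L}$ for $s\ge t$, and
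\[
u_s=\cos(s\tau)u_s'+\sin(s\tau)u'_{s+L}\qquad(0\le s\le t).
\]
Define
\[
w_s=\sin(s\tau)u_s'-\cos(s\tau)u'_{s+L}\quad(0\le s\le t),\qquad w_s=u_s'\quad(t\le s\le L).
\]
The vectors $w_0,\ldots,w_{L-1}$ form an orthonormal basis of the orthogonal complement $\mathcal R$ of the original chain in the closed span of the refined chain. Also $w_L=-w_0$.

On the closed span of the refined chain, define unitary operators by
\[
\Sigma u_s'=u'_{s+1},\qquad\Sigma_0u_s=u_{s+1}\quad(s\in\Z),\qquad\Sigma_0w_s=w_{s+1}\quad(0\le s<L).
\]
For $0\le s<t$, the addition formulas give
\[
\Sigma u_s=\cos\tau\,u_{s+1}+\sin\tau\,w_{s+1},\qquad\Sigma w_s=-\sin\tau\,u_{s+1}+\cos\tau\,w_{s+1}.
\]
On the other $u_s$, and on $w_t,\ldots,w_{L-1}$, the operators $\Sigma$ and $\Sigma_0$ agree. Thus
\[
\Sigma=\Sigma_0e^{\tau G},\qquad G=\sum_{s=0}^{t-1}(w_su_s^*-u_sw_s^*),\qquad G^*=-G,\quad\|G\|=1 .
\]
Choose an orthonormal basis of $\mathcal R$ consisting of eigenvectors of $\Sigma_0$, in any order. Let $\mathcal R_r$ be the span of the first $r$ of them, and set $\mathcal W_r=\mathcal W_0\oplus\mathcal R_r$.

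\emph{Step 2: the compression of $S$.} Fix $r$. Let $P$ be the projection onto $\overline{\spn}\{u_s:s\in\Z\}\oplus\mathcal R_r$. It commutes with $\Sigma_0$, so $\widetilde\Sigma=\Sigma_0e^{\tau PGP}$ is a unitary operator on $\ran P$. Expanding the exponentials to first order gives $\|P\Sigma P-\widetilde\Sigma\|\le\tau^2$ there. Lemma \ref{chain}, applied to the refined chain, and Lemma \ref{powers} now give
\begin{equation}\label{Sk}
\|PS^kP-\widetilde\Sigma^k\|\le Ck^2t^{-2}\qquad\text{on }\ran P.
\end{equation}
Let $y_1,\ldots,y_n$ be the list $v_1,\ldots,v_{n_0}$ with the basis of $\mathcal R_r$ inserted between $u_{t-1}$ and $u_t$. Put
\[
d=t+r,\qquad\mathcal B=\spn\{u_0,\ldots,u_{t-1}\}\oplus\mathcal R_r=\spn\{y_{p+1},\ldots,y_{p+d}\}.
\]
The operator $PGP$ maps $\mathcal B$ into itself and vanishes on the other $u_s$. Hence the compression $A$ of $\widetilde\Sigma$ to $\mathcal W_r$ is a shift with box $\mathcal B$. Further, $\widetilde\Sigma$ maps $\mathcal W_r$ into $\mathcal W_r\oplus\C v_{n_0+1}$ and leaves $\overline{\spn}\{v_j:j>n_0\}$ invariant. So the compression of $\widetilde\Sigma^k$ to $\mathcal W_r$ is $A^k$.

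\emph{Step 3: waves cannot accumulate in the box.} Let $\psi$ be a wave with parameter $\zeta$. Put $\gamma=|\ip{\psi}{y_1}|$ and $\beta=\|P_{\mathcal B}\psi\|$, and define
\[
\xi_s=\zeta^s\ip{\psi}{u_s},\qquad\chi_s=\zeta^s\ip{\psi}{w_s},\qquad
|\xi|^2=\sum_{s=0}^{t-1}|\xi_s|^2,\qquad|\chi|^2=\sum_{s=0}^{t-1}|\chi_s|^2 .
\]
By \eqref{lead}, $|\xi_0|=|\xi_t|=\gamma$. We have $e^{\tau PGP}\psi=\psi+\tau PG\psi+\rho$ with $\|\rho\|\le\tau^2\beta$, and the component of $PG\psi$ in $\mathcal R$ has norm at most $|\xi|$. The vector $(\widetilde\Sigma-\zeta)\psi$ lies in $\spn\{v_1,v_{n_0+1}\}$, so it is orthogonal to $u_1,\ldots,u_t$ and to $\mathcal R$. Taking its inner products with $u_{s+1}=\Sigma_0u_s$ and $w_{s+1}=\Sigma_0w_s$, we find
\begin{gather}
\xi_{s+1}-\xi_s=-\tau\chi_s+\zeta^s\ip{\rho}{u_s}\qquad(0\le s<t),\label{xi}\\
\Big(\sum_{s=0}^{L-1}|\chi_{s+1}-\chi_s|^2\Big)^{1/2}\le\tau|\xi|+\tau^2\beta .\label{chi}
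\end{gather}
Subtract from $(\xi_s)$ the affine sequence with the same values at $0$ and $t$. Its terms have modulus at most $\gamma$. The subtraction removes the mean of the differences $\xi_{s+1}-\xi_s$, so it does not increase their $\ell^2$-norm. Since $2\sin\tau\ge\frac32\tau$, Lemma \ref{wirt}(1) and \eqref{xi} give
\[
|\xi|\le\sqrt t\,\gamma+\tfrac23|\chi|+\tau\beta .
\]
Summing \eqref{xi} over $s$ and using $t\tau=\pi/2$, we see that the mean $\chi_*$ of $\chi_0,\ldots,\chi_{t-1}$ satisfies $\sqrt t\,|\chi_*|\le2\sqrt t\,\gamma+\tau\beta$. By Lemma \ref{wirt}(2) and \eqref{chi},
\[
|\chi|\le2\sqrt t\,\gamma+\tfrac23|\xi|+2\tau\beta .
\]
Adding the two inequalities gives $|\xi|+|\chi|\le9(\sqrt t\,\gamma+\tau\beta)$. Some $s<t$ has $|\chi_s|\le t^{-1/2}|\chi|$, so \eqref{chi} implies
\[
\max_{0\le s<L}|\chi_s|\le t^{-1/2}|\chi|+\sqrt L\,(\tau|\xi|+\tau^2\beta).
\]
Together with \eqref{L}, this yields
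\[
\beta\le|\xi|+\sqrt L\max_{0\le s<L}|\chi_s|\le C(\sqrt t\,\gamma+\tau\beta).
\]
If $C_0$ is large, the term $C\tau\beta$ can be absorbed on the left. So \eqref{dwell} holds with $K=C_1t$, for an absolute constant $C_1\ge52$. Increasing $C_0$ if necessary, we have $d\le K\le n/4$.

\emph{Step 4: the basis.} Let $J$ be the unitary $U$ of Lemma \ref{straight}, regarded as an isometry into $\mathcal L^2$. Then $\|J^*A^kJ-S_n^k\|\le Ckt/n$. With Step 2, this proves the estimate for $S^k$.

For $X$, it suffices by Lemma \ref{straight} to show that $X-\Lambda/n$, as a map from $\mathcal W_r$ to $\mathcal L^2$, has norm $O(\eta+t/n)$. On $\mathcal W_0$ this follows from regularity and disjointness of supports, because $\Lambda v_j$ is $jv_j$ or $(j+r)v_j$. The vectors of $\mathcal R_r$ are supported on lines in $[l,l']$. Both $l$ and $l'$ are within $\eta$ of $(p+2)/n_0$, since $v_{p+2}$ has a component on each of these two lines. So on $\mathcal R_r$ both $X$ and $\Lambda/n$ are within $O(\eta+t/n)$ of the scalar $p/n$. This completes the proof.
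\end{proof}

\section{Nested truncations and the optimal exponent}
For $n\ge2$, put $\varepsilon_n=(\log n/n)^{2/3}$. We now arrange the refinements so that the segments remain regular at all times.

\begin{theorem}\label{upper}
There is a complete nested scheme $\{J_n\}_n$ in $\mathcal L^2$ such that, for all $n\ge2$, all $a\in C^2[0,1]$ and all $f$ with $\sum_kk^2|\hat f_k|<\infty$,
\[
\|J_n^*M_{af}J_n-D_n(a)T_n(f)\|\le C\,\varepsilon_n\,\|a\|_{C^2}\sum_{k\in\Z}(1+k^2)|\hat f_k| .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the segments.} Let $q_1,q_2,\ldots$ be an enumeration of $I$, and let $g_0$ be a large absolute constant. For integers $g\ge g_0$, put
\[
t_g=2^g,\qquad m_g=4^g\,2^{\lceil\log_2g\rceil},\qquad F_g=I_{m_g}\cup\{q_1,\ldots,q_g\}.
\]
Then $m_{g+1}/m_g\in\{4,8\}$ and $F_g\subset F_{g+1}$. At most $8$ points of $F_{g+1}$ lie strictly between two consecutive points of $F_g$. Let $\mathcal C_g$ be the chain with nodes $F_g$ and all widths $t_g$. Let $\mathcal S_g$ be the segment consisting of all its bridges, followed by $e_{1,0},\ldots,e_{1,g}$.

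Fix $g$ and write $t=t_g$, $m=m_g$. The \emph{cells} are the intervals $(i/m,(i+1)/m]$, $0\le i<m$. Assign the vectors of a bridge to the cell containing its right node, and assign the final vectors $e_{1,k}$ to the last cell. We pass from $\mathcal S_g$ to $\mathcal S_{g+1}$ in two phases.
\begin{enumerate}
\item For $h=0,\ldots,m-1$, visit the cell whose index is obtained by reversing the $\log_2m$ binary digits of $h$. Refine its bridges one after another, using the points of $F_{g+1}$ as nodes.
\item The result is a segment of $\mathcal C_{g+1}$ contained in $\mathcal S_{g+1}$. Extend it at its ends, one vector at a time, until it equals $\mathcal S_{g+1}$.
\end{enumerate}

\emph{Step 2: regularity.} Consider any segment occurring in this process. Let $n$ be its length and let $h$ be the number of cells completely refined. Call a cell exceptional if it is the first one, the last one, the one being visited, or if it contains one of $q_1,\ldots,q_{g+1}$. There are $O(g)$ exceptional cells, and together they carry $O(gt)$ vectors. Any other cell carries $3t$ vectors before its visit and $6bt$ afterwards, where $b=m_{g+1}/m_g$.

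The set $\{0,\ldots,h-1\}$ is a disjoint union of $O(g)$ dyadic blocks. Digit reversal maps each block onto a full residue class in $\{0,\ldots,m-1\}$, modulo a power of $2$. Hence $hi/m+O(g)$ of the first $i$ cells have been refined; this is van der Corput's estimate. The first $i$ cells therefore carry $\lambda i+O(gt)$ vectors, where $\lambda=3t+(6b-3)th/m$. Taking $i=m$, we see that $n\asymp tm$ and that the first $i$ cells carry $ni/m+O(gt)$ vectors. Each vector is supported on lines in the closure of its cell. So the segment is $\eta$-regular with $\eta=Cg/m$.

Since $n\asymp g8^g$, we have $\log n\asymp g$, and
\[
\eta\asymp\frac1{t^2}\asymp\frac{t\log n}{n}\asymp4^{-g}\asymp\varepsilon_n .
\]

\emph{Step 3: the scheme.} Apply Theorem \ref{fill} to each refinement in the first phase, and Lemma \ref{chain} to each segment in the second. This provides nested subspaces of every dimension from the length of $\mathcal S_{g_0}$ onwards. For the finitely many smaller dimensions, take initial parts of $\mathcal S_{g_0}$. We obtain a nested scheme with
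\begin{equation}\label{gen}
\|XJ_n-J_nX_n\|\le C\varepsilon_n,\qquad\|J_n^*S^kJ_n-S_n^k\|\le Ck^2\varepsilon_n\qquad(n\ge2,\ k\ge1).
\end{equation}
The segment $\mathcal S_g$ contains $e_{l,k}$ whenever $|k|\le g$, $l\in F_g$ and $l\ne\min F_g$. Every $e_{l,k}$ meets these conditions for large $g$, so the scheme is complete.

\emph{Step 4: general $a$ and $f$.} The second bound in \eqref{gen} and its adjoint give
\[
\|J_n^*f(S)J_n-T_n(f)\|\le C\varepsilon_n\sum_kk^2|\hat f_k| .
\]
Extend $a$ to a $C^2$ function on $\mathbb R$, supported in $[-1,2]$ and of comparable norm. Then $a(x)=\int\hat a(\omega)e^{i\omega x}\,d\omega$, and $\int|\omega\hat a(\omega)|\,d\omega\le C\|a\|_{C^2}$ by the Cauchy--Schwarz inequality and Plancherel's theorem. Differentiating $e^{-i\omega X_n}J_n^*e^{i\omega X}$ with respect to $\omega$ and using \eqref{gen}, we get $\|J_n^*e^{i\omega X}-e^{i\omega X_n}J_n^*\|\le C|\omega|\varepsilon_n$. Hence
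\[
\|J_n^*a(X)-D_n(a)J_n^*\|\le C\varepsilon_n\|a\|_{C^2}.
\]
Since $M_{af}=a(X)f(S)$, the theorem follows.
\end{proof}

The same scheme works for every weighted multiplication operator of Section 2, with weaker conclusions when the symbol is less regular.

\begin{corollary}\label{rough}
Let $\{J_n\}_n$ be the scheme constructed above.
\begin{enumerate}
\item If $a$ is continuous, and $f$ is continuous and $2\pi$-periodic, then $\|J_n^*M_{af}J_n-D_n(a)T_n(f)\|\to0$.
\item If $a$ is Riemann integrable and $f\in L^\infty$, then $\{J_n^*M_{af}J_n\}_n\sim_{GLT}a\otimes f$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both matrices in the first claim are bilinear in $(a,f)$ and have norm at most $\|a\|_\infty\|f\|_\infty$. So that claim follows by uniform approximation.

For the second, let $v_1,\ldots,v_{n'}$ be the first segment of the construction whose span contains $\ran J_n$. Then $n'/n\to1$, and the segment is $\eta_n$-regular with $\eta_n\to0$. Each $v_j$ involves at most one basis vector from any given line. Therefore
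\[
\|J_n^*M_{af}J_n\|_2^2\le\sum_{j=1}^{n'}\|M_{af}v_j\|^2\le\|f\|_{L^2}^2\sum_{j=1}^{n'}\ \sup_{|x-j/n'|\le\eta_n}|a(x)|^2 .
\]
Since $a$ is bounded and continuous almost everywhere, dominated convergence gives
\[
\limsup_n\tfrac1n\|J_n^*M_{af}J_n\|_2^2\le\|a\|_{L^2}^2\|f\|_{L^2}^2 .
\]
Choose smooth functions $a_m\to a$ and trigonometric polynomials $f_m\to f$ in $L^2$. Apply the last bound to the pairs $(a-a_m,f)$ and $(a_m,f-f_m)$, and Theorem \ref{upper} to $(a_m,f_m)$. The claim follows from Lemma \ref{glt} with $B_{n,m}=D_n(a_m)T_n(f_m)$.
\end{proof}

We now prove that the exponent $2/3$ cannot be improved. The operators in the next theorem are arbitrary; they need not be normal or commute.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $A,B$ be bounded operators on a Hilbert space, and let $\{J_n\}_n$ be a nested scheme in that space. For every $N\ge N_0$ there is an $n$ with $N\le n\le N+\lceil N^{1/3}\rceil$ such that
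\[
\max\big\{\|J_n^*AJ_n-W_n\|,\ \|J_n^*BJ_n-S_n\|\big\}\ge cN^{-2/3}.
\]
\end{theorem}
\begin{proof}
Let $r=\lceil N^{1/3}\rceil$. Suppose that both errors are at most $\epsilon=cN^{-2/3}$ for all $N\le n\le N+r$, with $c$ small and $N$ large. We will find a step at which the new vector is almost a joint eigenvector. This creates one small singular value too many.

\emph{Step 1: choice of $n$.} Let $h_n$ be a unit vector in $\ran J_{n+1}\ominus\ran J_n$. Since $\tr W_n=0$ for $n\ge2$,
\[
\Big|\sum_{n=N}^{N+r-1}\ip{Ah_n}{h_n}\Big|=|\tr J_{N+r}^*AJ_{N+r}-\tr J_N^*AJ_N|\le3N\epsilon\le3cr .
\]
Fix $n$ with $N\le n<N+r$ and $\operatorname{Re}\ip{Ah_n}{h_n}\le3c$. Put $V=J_{n+1}^*J_n$ and $u=J_{n+1}^*h_n$. Then $V$ is an isometry, $VV^*=1-uu^*$, and $\operatorname{Re}\ip{W_{n+1}u}{u}\le4c$. The contractions $\widetilde W=V^*W_{n+1}V$ and $\widetilde S=V^*S_{n+1}V$ satisfy
\begin{equation}\label{step}
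\|\widetilde W-W_n\|\le2\epsilon,\qquad\|\widetilde S-S_n\|\le2\epsilon .
\end{equation}

\emph{Step 2: $u$ is almost a joint eigenvector.} Let $x=V^*W_{n+1}^*u$. Then $xx^*=1-\widetilde W^*\widetilde W$, so $\|x\|^2\le4\epsilon$. Thus $|\ip{W_{n+1}u}{u}|^2=1-\|x\|^2\ge1-4\epsilon$. Let $\omega$ be the unimodular number with the same argument as $\ip{W_{n+1}u}{u}$. Then
\begin{equation}\label{Wu}
\|(W_{n+1}-\omega)u\|^2=\|(W_{n+1}-\omega)^*u\|^2\le8\epsilon .
\end{equation}
For small $c$ we have $\operatorname{Re}\omega\le1/8$. Hence, for large $N$, the first and last diagonal entries of $W_{n+1}$ are at distance at least $1$ from $\omega$, and
\begin{equation}\label{ends}
|v_1|^2+|v_{n+1}|^2\le\|(W_{n+1}-\omega)v\|^2\qquad\text{for all }v=(v_j)\in\C^{n+1}.
\end{equation}
In particular, $|u_1|^2+|u_{n+1}|^2\le8\epsilon$.

Next let $y=V^*S_{n+1}^*u$ and $z=V^*\delta_{n+1}$. Then
\[
S_n^*S_n-\widetilde S^*\widetilde S=yy^*+zz^*-\delta_n\delta_n^* .
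\]
This matrix has rank at most $3$ and norm at most $4\epsilon$. Its trace is $\|y\|^2-|u_{n+1}|^2$, so $\|y\|^2\le20\epsilon$. Hence $|\ip{S_{n+1}u}{u}|^2=1-|u_1|^2-\|y\|^2\ge1-28\epsilon$. Let $\sigma$ be the unimodular number with the same argument as $\ip{S_{n+1}u}{u}$. Since $S_{n+1}$ is a contraction,
\begin{equation}\label{Su}
\|(S_{n+1}-\sigma)u\|^2\le56\epsilon,\qquad\|(S_{n+1}-\sigma)^*u\|^2\le56\epsilon .
\end{equation}

\emph{Step 3: an additional small singular value.} For $\nu\in\{n,n+1\}$, consider the $2\nu\times\nu$ matrix
\[
Y_\nu=\begin{pmatrix}W_\nu-\omega\\ S_\nu-\sigma\end{pmatrix}.
\]
Multiply each of the two blocks of $Y_{n+1}$ on both sides by $1-uu^*$. By \eqref{Wu} and \eqref{Su}, this changes $Y_{n+1}$ by at most $C\sqrt\epsilon$ in the trace norm. The singular values of the new matrix are $0$ and those of the matrix with blocks $\widetilde W-\omega$ and $\widetilde S-\sigma$. By \eqref{step} and Lemma \ref{mirsky},
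\begin{equation}\label{kyfan}
\sum_{j=1}^{k+1}s_j(Y_{n+1})\le\sum_{j=1}^ks_j(Y_n)+4k\epsilon+C\sqrt\epsilon\qquad(0\le k\le n).
\end{equation}

\emph{Step 4: the small singular values of $Y_n$ and $Y_{n+1}$.} Let $R=n^{-1/3}$, and let $k$ be the number of singular values of $Y_{n+1}$ smaller than $R$. We claim that
\begin{equation}\label{count}
k\le Cn^{1/3},\qquad s_j(Y_n)\le s_j(Y_{n+1})+C/n\quad(1\le j\le k).
\end{equation}
The indices $j$ with $|e^{2\pi ij/(n+1)}-\omega|\le2R$ form an interval of $O(nR)$ integers. Split it into $O(nR^2)$ intervals $Q$, each with at most $1/R$ elements. Suppose that $v\in\C^{n+1}$ satisfies $\sum_{j\in Q}\sigma^jv_j=0$ for every $Q$. The $j$th coordinate of $(S_{n+1}-\sigma)v$ has modulus $|\sigma^jv_j-\sigma^{j-1}v_{j-1}|$ for $j\ge2$. By Lemma \ref{wirt}(2) and the inequality $2\sin(\pi/2t)\ge2/t$,
\[
4R^2\sum_Q\sum_{j\in Q}|v_j|^2\le\|(S_{n+1}-\sigma)v\|^2 .
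\]
The remaining coordinates satisfy $4R^2\sum|v_j|^2\le\|(W_{n+1}-\omega)v\|^2$. So $\|Y_{n+1}v\|\ge2R\|v\|$ on a subspace of codimension $O(nR^2)$. This proves the first part of \eqref{count}.

For the second part, let $j\le k$ and $s=s_j(Y_{n+1})<R$. There is a $j$-dimensional subspace on which $\|Y_{n+1}v\|\le s\|v\|$. For $v$ in this subspace, let $v'\in\C^n$ consist of its first $n$ coordinates. By \eqref{ends}, $\|v'\|^2\ge(1-s^2)\|v\|^2$. The matrices $S_{n+1}$ and $W_{n+1}$ are lower triangular. Their leading $n\times n$ blocks are $S_n$ and a matrix within $2\pi/n$ of $W_n$. Hence $\|Y_nv'\|\le(s+2\pi/n)\|v\|$. By the min--max principle, and since $s^3<1/n$,
\[
s_j(Y_n)\le\frac{s+2\pi/n}{\sqrt{1-s^2}}\le s+\frac Cn .
\]

\emph{Step 5: conclusion.} Combining \eqref{kyfan} and \eqref{count}, and using $N\le n\le2N$, we obtain
\[
R\le s_{k+1}(Y_{n+1})\le Cn^{1/3}\Big(\epsilon+\frac1n\Big)+C\sqrt\epsilon\le C\big(c+\sqrt c+N^{-1/3}\big)R .
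\]
This is impossible when $c$ is small and $N$ is large.
\end{proof}

\begin{remark}
The obstruction concerns the two symbols together. The matrices $S_n$ alone are exactly the finite sections of the unilateral shift. The matrices $W_n$ alone are, after permutation, within $O(\log n/n)$ of the finite sections of $\operatorname{diag}(e^{2\pi ix_j})$, where $(x_j)$ is the van der Corput sequence.

The length of the range of sizes in Theorem \ref{lower} also has the right order. For $N\le n\le N+r$, the leading $n\times n$ blocks of $W_{N+r}$ and $S_{N+r}$ approximate $W_n$ and $S_n$ within $2\pi r/N$. This is $o(N^{-2/3})$ when $r=o(N^{1/3})$.
\end{remark}

\section{Application}
We return to the example treated in \cite[Section 5]{KS}, the equation $-(au')'=\phi$ on $(0,1)$ with Dirichlet boundary conditions. Put $x_s=s/(n+1)$. After scaling, central finite differences give the symmetric tridiagonal matrix $A_n$ with
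\[
(A_n)_{jj}=a(x_{j-1/2})+a(x_{j+1/2}),\qquad(A_n)_{j+1,j}=(A_n)_{j,j+1}=-a(x_{j+1/2}).
\]
Its GLT symbol is $a\otimes f$, where $f(\theta)=2-2\cos\theta$. We compare the two ways of recovering $A_n$ from the operator $M_{af}$.

\begin{corollary}
Let $a\in C^2[0,1]$ satisfy $a\ge a_0>0$, and let $\{J_n\}_n$ be the scheme of Theorem \ref{upper}. For $n\ge4$, $m=\lfloor\sqrt n\rfloor$ and $1\le p\le\infty$,
\[
\|A_n-J_n^*M_{af}J_n\|_p\le C\|a\|_{C^2}\,n^{1/p}\varepsilon_n,\qquad\|A_n-LT_n^m(a,f)\|_p\ge a_0(m-1)^{1/p}.
\]
\end{corollary}
\begin{proof}
The matrix $A_n-D_n(a)T_n(f)$ is tridiagonal with entries $O(\|a'\|_\infty/n)$. So the first bound follows from Theorem \ref{upper}. At each of the $m-1$ cuts between Toeplitz blocks, $A_n-LT_n^m(a,f)$ has a subdiagonal entry of modulus at least $a_0$. The Schatten $p$-norm of a matrix dominates the $\ell^p$-norm of any of its diagonals, which gives the second bound.
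\end{proof}

Table \ref{tab} lists three cases.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Norm & Block truncation (lower bound) & Nested truncation (upper bound)\\
\hline
Spectral & $1$ & $n^{-2/3}(\log n)^{2/3}$\\
Frobenius & $n^{1/4}$ & $n^{-1/6}(\log n)^{2/3}$\\
Trace & $n^{1/2}$ & $n^{1/3}(\log n)^{2/3}$\\
\hline
\end{tabular}
\caption{Distance from $A_n$ to the truncations of $M_{af}$, up to constants depending on $a$.}
\label{tab}
\end{table}

The scheme does not depend on the symbol, so the spectral norm estimate passes to sums, products and adjoints. Fix a polynomial expression in finitely many matrices $D_n(a_i)T_n(f_i)$ and their adjoints, with $a_i,f_i$ as in Theorem \ref{upper}. Replacing each of these matrices by the corresponding truncation changes every singular value of the expression by at most a constant times $\varepsilon_n$. This includes the extreme singular values and any outliers, about which equality up to a zero-distributed sequence gives no information.

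\section{Conclusions}
The weighted multiplication operators of \cite{KS} admit a complete nested truncation scheme which, for continuous symbols, reproduces the matrices $D_n(a)T_n(f)$ asymptotically in the spectral norm. For smooth symbols, the best rate that a nested scheme can achieve lies between $n^{-2/3}$ and $(\log n/n)^{2/3}$. The lower bound holds for every choice of operators. Our logarithm comes from the discrepancy of the van der Corput sequence and from the row sums in Lemma \ref{straight}, and it remains open whether some power of it is necessary. We have also not determined the optimal rates in the Schatten norms with $p<\infty$, or for multilevel sequences.

\end{document}
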